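\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\mm}{\mathsf{m}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title{A necessary and sufficient condition for boundary stabilization of linear 2-D hyperbolic systems with relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear hyperbolic systems with constant coefficients that satisfy the structural stability condition, on bounded planar Lipschitz domains with piecewise $C^2$ boundary. We prove that such a system can be exponentially stabilized in $L^2$ from the boundary if and only if no undamped mode has zero group velocity. This is an algebraic condition on the coefficients. When it holds, every weak solution satisfying the energy inequality decays exponentially under any feedback that is strictly dissipative on the whole boundary. When it fails, no boundary control stabilizes the system. The result extends a theorem of Yang and Yong, and we apply it to shallow water and to heat-conducting gases.
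\end{abstract}

\noindent\textbf{Keywords:} {\small Boundary stabilization, Hyperbolic relaxation systems, Structural stability condition, Group velocity, Characteristic boundaries.}

\section{Introduction}

We ask which two-dimensional hyperbolic systems with relaxation can be stabilized from the boundary of a bounded domain. Systems of this kind describe open channels, rarefied gases and heat conduction at finite speed. Their source terms damp only some of the unknowns, and the remaining energy has to be removed through the boundary.

In one space dimension there is an extensive theory, built on backstepping \cite{HDVK} and on Lyapunov functions \cite{BC}. The structural stability condition of \cite{Y99} entered this theory in \cite{HY,Y19}. Yang and Yong \cite{YY} carried the approach over to several dimensions. They multiply the energy by an affine weight and obtain exponential stability, provided that some linear combination of the coefficient matrices is definite on the undamped variables. This is assumption (iii) below. It makes all undamped energy drift in a common direction, and so it excludes even a lake at rest. They remark that a weaker assumption might suffice.

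Two difficulties arise without a common drift. First, waves traveling in different directions need different weights, so the multiplier becomes nonlocal. Second, a nonlocal multiplier produces boundary terms that the energy flux does not obviously control. This is most serious at corners, along glancing rays, and at points where the boundary matrix changes rank.

In this paper we determine the exact condition, for constant-coefficient systems satisfying the structural stability condition on a bounded planar Lipschitz domain with piecewise $C^2$ boundary. It is condition (iii$^*$) below, which says that no undamped mode has zero group velocity. Under (iii$^*$), any feedback that is strictly dissipative on the whole boundary gives exponential decay in $L^2$ for all weak solutions satisfying the energy inequality. Such solutions exist for every linear feedback of this kind. If (iii$^*$) fails, no boundary control can stabilize the system. We assume nothing about the multiplicities of the eigenvalues, the rank of the boundary matrix or the convexity of the domain.

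Our multiplier is of Morawetz type \cite{Mor}. It is built from the group velocity, like the conjugate operators of Mourre theory \cite{Mou,GN}. The main new step is a boundary estimate for this multiplier that is uniform in the time frequency. For this we write its nonlocal part in terms of Cauchy transforms of the solution, which satisfy ordinary differential equations along the boundary. Similar equations along curves appear in the theory of operator vessels \cite{LKMV}.

The closest works other than \cite{YY} give sufficient conditions. Herty and Thein \cite{HT1} require a linear matrix inequality for a scalar weight, and they show in \cite{HT2} that their framework contains the systems of \cite{YY}. Discrete-velocity models are treated in \cite{YY2}. Yang \cite{Ya1,Ya2} studies optimal control and quasilinear systems, assuming that there is a matrix-valued weight, called a stabilizing symmetrizer. Bai and Hayat \cite{BH} show that weighted $L^2$ norms can prove stability only for systems with a special internal structure, and they turn to Lyapunov functions in higher norms. Several of these papers allow higher dimensions, variable coefficients or nonlinear terms, which we do not consider. On the other hand, the systems stabilized in Section \ref{s4} include some that have no stabilizing symmetrizer.

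\section{Preliminaries}\label{s2}

Throughout, $\Omega\subset\R^2$ is a bounded Lipschitz domain whose boundary $\Gamma$ consists of finitely many arcs that are $C^2$ up to their endpoints. We call the endpoints corners. Holes and re-entrant corners are allowed. We write $n$ for the outward unit normal, $T$ for the unit tangent, $\ell$ for arc length and $\delta_\Gamma$ for the arc length measure. Functions on $\Omega$ are always extended by zero. The norm and inner product of $L^2(\R^2)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, the latter being linear in its first argument. A subscript $\Gamma$ refers to $L^2(\Gamma)$. We put $\xi^\perp=(-\xi_2,\xi_1)$.

Consider, on $[0,\infty)\times\Omega$, the system with constant real coefficients
\begin{equation}\label{sys}
U_t+A_1U_{x_1}+A_2U_{x_2}=-BU,\qquad
U=\begin{pmatrix}u\\ q\end{pmatrix},\quad
B=\begin{pmatrix}0&0\\0&B_0\end{pmatrix},
\end{equation}
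where $u\in\R^{N-r}$ and $q\in\R^r$. Set $A(\xi)=\xi_1A_1+\xi_2A_2$, and let $a_j$ be the upper left block of $A_j$, of order $N-r$. As explained in \cite{YY}, a system satisfying the structural stability condition can be put in the form \eqref{sys} with the following properties.
\begin{enumerate}
\item[(i)] $A_0A_1$ and $A_0A_2$ are symmetric for some symmetric positive definite $A_0=\operatorname{diag}(X_1,X_2)$, with $X_2$ of order $r$.
\item[(ii)] $X_2B_0+B_0^TX_2$ is positive definite.
\end{enumerate}
The theorem of \cite{YY} needs in addition
\begin{enumerate}
\item[(iii)] For some $\alpha,\beta\in\R$, all eigenvalues of $\alpha a_1+\beta a_2$ are negative.
\end{enumerate}
We replace this by
\begin{enumerate}
\item[(iii$^*$)] If $\xi\in\R^2\setminus\{0\}$ and $U=(u,0)^T\in\R^N$ satisfy
\[
A(\xi)U=0,\qquad A_1U,\ A_2U\in\operatorname{ran}A(\xi),
\]
then $u=0$.
\end{enumerate}
All four conditions are preserved by the substitution $U\mapsto A_0^{1/2}U$. From now on we therefore take $A_0=I$, so that $A_1,A_2$ are symmetric and $B_0+B_0^T>0$.

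\begin{remark}\label{r1}
The kernel and the range of $A(\xi)$ are orthogonal. Hence a vector $U$ as in (iii$^*$) satisfies $U^TA_jU=u^Ta_ju=0$ for $j=1,2$, and so (iii) implies (iii$^*$). The Shizuta--Kawashima condition \cite{SK}, that $\ker B$ contains no eigenvector of $A(\xi)$ for $\xi\ne0$, also implies (iii$^*$). Section \ref{s4} gives a system that satisfies (iii$^*$) and neither of these two conditions.
\end{remark}

Next we describe the boundary conditions. Let $P_\pm(x)$ be the orthogonal projections onto the positive and negative spectral subspaces of $A(n(x))$. Let $\mathcal H_\pm$ be the space of all $z\in L^2(\Gamma;\R^N)$ with $P_\pm z=z$. For smooth $U$, the outgoing and incoming variables are
\[
z_\pm=z_\pm(U)=|A(n)|^{1/2}P_\pm U .
\]
They satisfy $A(n)U=|A(n)|^{1/2}(z_+-z_-)$ and $U^TA(n)U=|z_+|^2-|z_-|^2$.

By a \emph{solution} we mean a function $U\in C([0,\infty);L^2(\Omega))$, together with $z_\pm\in L^2_{\rm loc}([0,\infty);\mathcal H_\pm)$, such that
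\begin{equation}\label{weak}
U_t+A(\nabla)U+BU=-|A(n)|^{1/2}(z_+-z_-)\delta_\Gamma
\end{equation}
in the sense of distributions on $(0,\infty)\times\R^2$, and such that, for $0\le t_1\le t_2$,
\begin{equation}\label{energy}
\|U(t_2)\|^2+\int_{t_1}^{t_2}\big(2(BU,U)+\|z_+\|_\Gamma^2-\|z_-\|_\Gamma^2\big)dt\le\|U(t_1)\|^2 .
\end{equation}
By Green's formula, a function that is $C^1$ up to the boundary and satisfies \eqref{sys} is a solution in this sense. We call a boundary condition \emph{strictly dissipative} if, for some $\kappa\in[0,1)$, it implies
\begin{equation}\label{bc}
\|z_-(t)\|_\Gamma\le\kappa\|z_+(t)\|_\Gamma\quad\text{for almost all }t.
\end{equation}
The simplest example is $z_-=0$. Since the rank of $A(n)$ may vary, we include a proof of existence. It is a standard argument in the spirit of \cite{F}. We neither use nor claim uniqueness.

\begin{lemma}\label{exist}
Let $\mathcal R:\mathcal H_+\to\mathcal H_-$ be linear with $\|\mathcal R\|<1$. There is a contraction semigroup on $L^2(\Omega;\R^N)$ whose trajectories are solutions with $z_-=\mathcal Rz_+$.
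\end{lemma}

\begin{proof}
The form $\mathcal D(z)=\|z\|_\Gamma^2-\|\mathcal Rz\|_\Gamma^2$ is coercive on $\mathcal H_+$. For $U,\Phi\in H^1(\Omega)$ put
\[
\mathfrak a(U,\Phi)=\int_\Omega U\cdot(\Phi-A(\nabla)\Phi)\,dx+(z_+(U),z_+(\Phi))_\Gamma-(\mathcal Rz_+(U),z_-(\Phi))_\Gamma .
\]
Green's formula gives $\mathfrak a(U,U)=\|U\|^2+\frac12\mathcal D(z_+)+\frac12\|z_--\mathcal Rz_+\|_\Gamma^2$. Solve $\mathfrak a(U_m,\Phi)=(f,\Phi)$ on increasing finite-dimensional subspaces with dense union in $H^1(\Omega)$. The linear maps $f\mapsto(U_m,z_+(U_m))$ are uniformly bounded from $L^2(\Omega)$ to $L^2(\Omega)\times\mathcal H_+$. A subsequence converges in the weak operator topology to a map $(\mathcal J,\mathcal Z)$. Then $U=\mathcal Jf$ and $z=\mathcal Zf$ satisfy
\[
U+A(\nabla)U=f-|A(n)|^{1/2}(z-\mathcal Rz)\delta_\Gamma,\qquad
\|U\|^2+\tfrac12\mathcal D(z)\le(f,U).
\]
The equation shows that $\mathcal J$ is injective. The operator $\mathcal A=I-\mathcal J^{-1}$ satisfies $(\mathcal AU,U)\le-\frac12\mathcal D(z)$, and $I-\mathcal A$ is onto. Thus $\mathcal A$ is maximal dissipative, and $\mathcal A-B$ generates a contraction semigroup. For data in the domain of $\mathcal A$, \eqref{weak} and \eqref{energy} hold with $z_+=\mathcal Z(I-\mathcal A)U$ and $z_-=\mathcal Rz_+$. General data follow by density, after applying \eqref{energy} to differences.
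\end{proof}

We now recall some facts about eigenvalues \cite[Chapter II, \S1 and \S6.1]{K}. For $w$ outside a finite set $\mathcal E_0\subset\C$, the distinct eigenvalues $\lambda_k(w)$ of $A(1,w)$ and their eigenprojections $\Pi_k(w)$ are locally holomorphic branches of algebraic functions. By Rellich's theorem for symmetric families, the eigennilpotents vanish identically, and all branches extend analytically through every real $w$. Extend the branches by homogeneity, and interchange $\xi_1$ and $\xi_2$ to cover $\xi_1=0$. Near each real $\xi\neq0$ we obtain
\[
A(\xi)=\sum_k\lambda_k(\xi)\Pi_k(\xi).
\]
Here $\lambda_k$ and $\Pi_k$ are analytic and homogeneous of degrees $1$ and $0$, and the $\Pi_k$ are mutually orthogonal real symmetric projections with sum $I$.

The labels $k$ are only local. However, if one rational expression in $\lambda_k$, $\Pi_k$ and their derivatives is summed over all $k$, the result is single-valued and algebraic, hence rational in $\xi$. In particular, the \emph{group velocity matrices}
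\[
V_j(\xi)=\sum_k\partial_j\lambda_k(\xi)\,\Pi_k(\xi),\qquad j=1,2,
\]
are rational, even, symmetric, homogeneous of degree $0$ and smooth on $\R^2\setminus\{0\}$. They commute with $A(\xi)$, and $\xi_1V_1+\xi_2V_2=A(\xi)$ by Euler's identity.

\begin{lemma}\label{alg}
With $L_j=\sum_k(\partial_j\Pi_k)\Pi_k$ we have
\begin{equation}\label{comm}
A_j=V_j(\xi)+L_j(\xi)A(\xi)-A(\xi)L_j(\xi).
\end{equation}
Condition (iii$^*$) holds if and only if there is a constant $C$ such that
\begin{equation}\label{coerc}
|U|\le C\big(|V_1(\xi)U|+|V_2(\xi)U|+|q|\big)
\end{equation}
for all $\xi\in\R^2\setminus\{0\}$ and $U=(u,q)^T\in\C^N$.
\end{lemma}

\begin{proof}
Differentiating $\sum_k\Pi_k^2=I$ gives $L_j=-\sum_k\Pi_k\partial_j\Pi_k$. Hence
\[
L_jA-AL_j=\sum_k\lambda_k\partial_j(\Pi_k^2)=A_j-V_j .
\]
If $V_1U=V_2U=0$, then $AU=0$, and $A_jU=-AL_jU$ lies in the range of $A$. Conversely, let $AU=0$ and $A_jU\in\operatorname{ran}A$. Then $V_jU$ lies in the range of $A$ by \eqref{comm}, and in its kernel by commutation, so $V_jU=0$. Thus (iii$^*$) says that the right side of \eqref{coerc} vanishes only for $U=0$. Compactness of the unit circle completes the proof.
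\end{proof}

Call a branch $\lambda_k$ \emph{linear} if it is a linear form in $\xi$, and \emph{curved} otherwise. A linear branch is an eigenvalue for every $\xi$, so its coefficients are real. The next lemma splits $V_j$ into a constant matrix and a multiple of $A(\xi)$.

\begin{lemma}\label{split}
There are a finite set $\mathcal S$ of unit vectors, real symmetric matrices $M_\eta$ for $\eta\in\mathcal S$, and real symmetric matrices $K_j(\xi)$, smooth on $\R^2\setminus\{0\}$ and homogeneous of degree $-1$, such that
\begin{equation}\label{dec}
V_j(\xi)=K_j(\xi)A(\xi)+\sum_{\eta\in\mathcal S}\eta_jM_\eta^2A(\eta),\qquad
M_\eta A(\xi)=(\eta\cdot\xi)M_\eta A(\eta).
\end{equation}
Moreover, for each finite set $\mathcal E\supset\mathcal E_0$ there is a union $\gamma$ of two circles in $\C\setminus(\R\cup\mathcal E)$ such that
\begin{equation}\label{contour}
K_j(\xi)=\int_\gamma\ \sum_{k\ {\rm curved}}\frac{c_{jk}(w)\Pi_k(w)}{\xi_2-w\xi_1}\,dw
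\end{equation}
with bounded scalar coefficients $c_{jk}$.
\end{lemma}

\begin{proof}
Put $s_{jk}=\partial_j\lambda_k/\lambda_k$, with $s_{jk}=0$ if $\lambda_k\equiv0$. Then $S_j=\sum_ks_{jk}\Pi_k$ is rational and odd, and $S_jA=V_j$. The real zeros of the branches that do not vanish identically lie on finitely many lines $\eta\cdot\xi=0$. Let $\mathcal S$ contain one unit vector $\eta$ for each such line.

Near $\eta^\perp$, each of these branches is $(\eta\cdot\xi)^{m_k}$ times a nonvanishing analytic function, for an integer $m_k\ge0$. Put $m_k=0$ if $\lambda_k\equiv0$, and define
\[
M_\eta=\sum_k\sqrt{m_k}\,\Pi_k(\eta^\perp),\qquad
K_j=S_j-\sum_{\eta\in\mathcal S}\frac{\eta_j}{\eta\cdot\xi}M_\eta^2 .
\]
Then $M_\eta A(\eta^\perp)=0$, which gives both identities in \eqref{dec}. Near $\eta^\perp$, the function $s_{jk}-m_k\eta_j/(\eta\cdot\xi)$ is analytic, and $\Pi_k(\xi)-\Pi_k(\eta^\perp)$ is divisible by $\eta\cdot\xi$. So $K_j$ is analytic near $\eta^\perp$, and by oddness near $-\eta^\perp$.

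The rational function $K_j(1,w)$ thus has no real poles and vanishes at infinity. Choose a positively oriented circle in each open half-plane, avoiding $\mathcal E$, so that together they enclose all its poles. The residue theorem and homogeneity give
\[
K_j(\xi)=\frac1{2\pi i}\int_\gamma\frac{K_j(1,w)}{\xi_2-w\xi_1}\,dw .
\]
The integral is unchanged if we add to the numerator a function holomorphic in $\C\setminus\R$. A nonzero real linear form does not vanish at $(1,w)$ for $w\notin\R$. Hence we may replace $K_j$ in the numerator by
\[
S_j-\sum_{k\ {\rm linear}}s_{jk}\prod_{l\ne k,\ l\ {\rm linear}}\frac{A-\lambda_lI}{\lambda_k-\lambda_l}.
\]
This is a combination of the $\Pi_k$ in which the linear branches have coefficient zero.
\end{proof}

Finally we need a bound for an oscillatory integral. As in \cite{SS}, a power of the curvature in the amplitude compensates for inflection points. Write $\omega=(\cos\theta,\sin\theta)$. The branches can be labeled analytically on $0\le\theta\le2\pi$. For a curved branch $\lambda$, put
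\[
\mu(\theta)=\lambda(\omega),\qquad v=\nabla\lambda(\omega)=\mu\omega+\mu'\omega^\perp,\qquad \varpi=\Delta\lambda(\omega)=\mu+\mu''.
\]

\begin{lemma}\label{osc}
There is a constant $C$ such that, for all intervals $I\subset[0,2\pi]$, Lipschitz functions $a$, unit vectors $n$ and $x\in\R^2$,
\[
\Big|\int_Ia\,(\mu\varpi)^2(n\cdot v)\,e^{-i\omega\cdot x/\mu}d\theta\Big|
\le C\|a\|_{W^{1,\infty}}\Big(\frac1{1+|x|}+\frac{|n\cdot x|}{(1+|x|)^{3/2}}\Big).
\]
\end{lemma}

\begin{proof}
We may assume $\|a\|_{W^{1,\infty}}=1$ and $x=R\hat x$, with $R\ge1$ and $|\hat x|=1$. Put $\phi=v^\perp\cdot\hat x$ and $J=e^{-i\omega\cdot x/\mu}$. Since $(\omega\cdot\hat x/\mu)'=\phi/\mu^2$, we have $\phi J=iR^{-1}\mu^2J'$. Integrating by parts between the finitely many zeros of $\mu$ gives, for Lipschitz $b$,
\begin{equation}\label{ibp}
\Big|\int_Ib\,\phi J\,d\theta\Big|\le\frac CR\Big(\sup|b|+\int_I|b'|\,d\theta\Big).
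\end{equation}
Let $\delta=R^{-1/2}$. Another integration by parts gives
\begin{equation}\label{arctan}
\int_0^{2\pi}\frac{\phi'^2}{\phi^2+\delta^2}\,d\theta=\frac1\delta\int_0^{2\pi}\phi'\Big(\arctan\frac\phi\delta\Big)'d\theta\le\frac C\delta .
\end{equation}
Write
\[
a\phi'^2=\frac{\delta^2a\phi'^2}{\phi^2+\delta^2}+b\phi,\qquad b=\frac{a\phi'^2\phi}{\phi^2+\delta^2}.
\]
By \eqref{arctan}, the first term has $L^1$ norm at most $C\delta$, and $\sup|b|+\int|b'|\le C/\delta$. Together with \eqref{ibp} this yields
\begin{equation}\label{half}
\Big|\int_Ia\,\phi'^2J\,d\theta\Big|\le CR^{-1/2}.
\end{equation}
Since $\phi'=-\varpi\,\omega\cdot\hat x$, direct calculation gives
\[
\mu\varpi=\varpi(\omega^\perp\cdot\hat x)\phi-(v\cdot\hat x)\phi',\qquad
n\cdot v=(n^\perp\cdot\hat x)\phi+(n\cdot\hat x)(v\cdot\hat x).
\]
Hence $(\mu\varpi)^2(n\cdot v)=b_1\phi+(n\cdot\hat x)b_2\phi'^2$, with $b_1,b_2$ bounded in $C^1$ uniformly in $n$ and $\hat x$. The lemma follows from \eqref{ibp} and \eqref{half}.
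\end{proof}

\section{Main results}\label{s3}

The following theorem characterizes the systems that can be stabilized.

\begin{theorem}\label{main}
Let $\Omega\subset\R^2$ be a bounded Lipschitz domain with piecewise $C^2$ boundary, and let system \eqref{sys} satisfy (i) and (ii). The following statements are equivalent.
\begin{enumerate}
\item[(a)] Condition (iii$^*$) holds.
\item[(b)] There are $C,\nu>0$, depending only on the system and on $\Omega$, such that for each $\kappa\in[0,1)$ every solution satisfying \eqref{bc} obeys
\[
\|U(t)\|\le Ce^{-\nu(1-\kappa)t}\|U(0)\|,\qquad t\ge0 .
\]
\item[(c)] For each $U_0\in L^2(\Omega)$ there is a function $U\in C([0,\infty);L^2(\Omega))$ that satisfies \eqref{sys} in the sense of distributions on $(0,\infty)\times\Omega$, with $U(0)=U_0$ and $\int_0^\infty\|U(t)\|\,dt<\infty$.
\end{enumerate}
\end{theorem}

Statement (c) involves no boundary condition, and it holds whenever some boundary control stabilizes the system exponentially. Thus, if any control does so, then every strictly dissipative feedback does so, on every domain of the stated class.

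The theorem rests on a stationary estimate for which only the symmetry of $A_1,A_2$ is needed. Write $D=-i\nabla$, and let $H(D)$ denote the Fourier multiplier on $\R^2$ with symbol $H(\xi)$.

\begin{lemma}\label{key}
Let $\tau\in\R$, $U,f\in L^2(\Omega;\C^N)$ and $g\in L^2(\Gamma;\C^N)$ satisfy
\begin{equation}\label{stat}
(\tau+A(D))U=F:=f+|A(n)|^{1/2}g\,\delta_\Gamma
\end{equation}
in the sense of distributions on $\R^2$. Put $\dd=\|f\|+\|g\|_\Gamma$ and $\mm=\|U\|+\dd$. Then
\[
\|V_1(D)U\|^2+\|V_2(D)U\|^2\le C\,\dd\,\mm,
\]
where $C$ depends only on $A_1$, $A_2$ and $\Omega$.
\end{lemma}

We prepare the proof with two further lemmas, in which $\tau,U,f,g$ are as above. Constants implied by $\lesssim$ and $O(\cdot)$ do not depend on these data. Since $V_j$ is real and even, complex conjugation allows us to assume $\tau\ge0$.

Fix an open disc $\mathcal B\supset\overline\Omega$. Let $H$ be smooth on $\R^2\setminus\{0\}$ and homogeneous of degree $-1$. The kernel of $H(D)$ is $O(|x|^{-1})$, and the symbols $\xi_jH$ are bounded. So $H(D)$ is bounded from $L^2(\mathcal B)$ to $H^1(\mathcal B)$. The trace theorem then gives
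\begin{equation}\label{dual}
|(F,H(D)\Phi)|\lesssim\dd\,\|\Phi\|\quad\text{for }\Phi\in L^2(\mathcal B),
\end{equation}
and, by duality, $\|H(D)F\|_{L^2(\mathcal B)}\lesssim\dd$. As $\tau H(D)U=H(D)F-(HA)(D)U$, we also have
\begin{equation}\label{pot}
\|H(D)U\|_{H^1(\mathcal B)}+\tau\|H(D)U\|_{L^2(\mathcal B)}\lesssim\mm .
\end{equation}
The inequality $\|\Phi\|_\Gamma^2\lesssim\|\Phi\|_{L^2(\mathcal B)}\|\Phi\|_{H^1(\mathcal B)}$ now gives
\begin{equation}\label{rough}
(1+\tau)^{1/2}\|H(D)U\|_\Gamma\lesssim\mm .
\end{equation}
Our task is to gain another factor $\tau^{1/2}$ when $H=K_j$.

For each corner, let $n^1,n^2$ be the normals there of the two adjacent arcs, and define
\begin{equation}\label{Q}
Q=\sum_kQ_k\Pi_k,\qquad
Q_k=p\,\lambda_k^5(\Delta\lambda_k)^2(n^1\cdot\nabla\lambda_k)(n^2\cdot\nabla\lambda_k).
\end{equation}
Here $p(\xi)$ is a nonzero homogeneous scalar polynomial, chosen so that the rational matrix $Q$ is a polynomial. It is then homogeneous of degree $m=3+\deg p$. For a linear branch, $Q_k\equiv0$. For a curved branch no factor in $Q_k$ vanishes identically, since by homogeneity this would force $\lambda_k$ to be linear. So there is a finite set $\mathcal E\supset\mathcal E_0$ outside which $Q_k(1,w)\neq0$ for all corners and all curved branches.

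Fix $w_0\notin\R\cup\mathcal E$, a small closed disc $\mathcal O$ about $w_0$ that avoids $\R\cup\mathcal E$, and a curved branch $\lambda_k$ on $\mathcal O$. All estimates below are uniform for $w\in\mathcal O$. The operator $\mathcal C_w=(D_2-wD_1)^{-1}$ is convolution with $-\operatorname{sgn}(\Im w)/(2\pi(x_1+wx_2))$. Put
\[
\psi=\psi_w=\Pi_k(w)\mathcal C_wU,\qquad G=\Pi_k(w)\mathcal C_wF,\qquad \sigma=-\frac{(1,w)}{\lambda_k(w)}\in\C^2 .
\]
Outside $\overline\Omega$ we have $D_2\mathcal C_wU=wD_1\mathcal C_wU$. There \eqref{stat} gives $\tau\psi+\lambda_k(w)D_1\psi=G$, that is,
\begin{equation}\label{ode}
\partial_j\psi=i\sigma_j(\tau\psi-G)\quad\text{in }\R^2\setminus\overline\Omega,\qquad j=1,2 .
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{G}
|G(x)|\lesssim\dd\,\operatorname{dist}(x,\Omega)^{-1/2}\quad\text{in }\mathcal B\setminus\overline\Omega .
\end{equation}
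For fixed $\tau$, the gradient of $e^{-i\tau\sigma\cdot x}\psi$ is therefore $O(\operatorname{dist}(x,\Omega)^{-1/2})$. Since $\Omega$ is Lipschitz, $\psi$ is H\"older continuous up to $\Gamma$ from the outside, uniformly in $w$. Its boundary values coincide with its $H^1$ trace and are holomorphic in $w$.

\begin{lemma}\label{corner}
There is $\tau_0>0$, depending only on $\Omega$ and $\mathcal B$, such that $|\psi|\lesssim\tau^{-1/2}\dd$ at every corner when $\tau\ge\tau_0$.
\end{lemma}

\begin{proof}
Place the corner at the origin. There are a unit vector $x^0$ and $c_0>0$ such that $\operatorname{dist}(sx^0,\Omega)\ge c_0s$ for small $s>0$. Integrate \eqref{ode} along the segment from $0$ to $x$ and use \eqref{G}. For large $\tau$ this gives
\begin{equation}\label{near}
\psi(x)=e^{i\tau\sigma\cdot x}\psi(0)+O(\tau^{-1/2}\dd)\qquad\text{if }|\tau x-x^0|\le c_0/2 .
\end{equation}
Take a smooth radial function $\chi\ge0$ with integral one and support in $|x|<c_0/2$. We make the support so small that $\hat\chi(\xi)=\int e^{-i\xi\cdot x}\chi\,dx$ satisfies $|\hat\chi(\sigma)|\ge1/2$ for $w\in\mathcal O$. With $Q$ from \eqref{Q}, set
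\[
Y=\big[Q(D/\tau)\hat\chi(D/\tau)\mathcal C_wU\big](x^0/\tau).
\]
Outside $\overline\Omega$, $Q(D)$ acts on $\mathcal C_wU$ as $Q(1,w)D_1^m$. The operator $(D_1/\tau)^m\hat\chi(D/\tau)$ has a kernel supported in $|\tau x|<c_0/2$, whose $L^1$ norm does not depend on $\tau$. Hence \eqref{near} gives
\[
\Pi_k(w)Y=Q_k(1,w)\,\sigma_1^m\,\hat\chi(\sigma)\,e^{i\sigma\cdot x^0}\psi(0)+O(\tau^{-1/2}\dd).
\]
The scalar factor is bounded away from zero. It remains to prove $|Y|\lesssim\tau^{-1/2}\dd$.

In the polar coordinates $\xi=\tau\rho\omega$, Fourier inversion gives
\[
Y=\int_0^{2\pi}\frac{Q(\omega)}{\omega_2-w\omega_1}\int\tau\,\Theta\big(\omega\cdot(x^0-\tau y)\big)U(y)\,dy\,d\theta,
\]
where
\[
\Theta(s)=\frac1{4\pi^2}\int_0^\infty\rho^m\hat\chi(\rho,0)e^{i\rho s}d\rho .
\]
This function is smooth and $O((1+|s|)^{-4})$, because $m\ge3$. For real $\mu\ne0$, the function
\[
\Theta_\mu(s)=\frac i\mu\int_{-\infty}^se^{i(s'-s)/\mu}\Theta(s')\,ds'
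\]
satisfies $\Theta_\mu-i\mu\Theta_\mu'=\Theta$. Take $\mu=\mu_l=\lambda_l(\omega)$ and convolve \eqref{stat} with $\Theta_\mu(\tau\omega\cdot x)\Pi_l(\omega)$. The left side becomes the convolution of $U$ with $\tau\Theta(\tau\omega\cdot x)\Pi_l(\omega)$. Since $F$ is a finite measure and $Q_l/\mu_l$ is bounded, Fubini's theorem gives
\begin{equation}\label{Y}
Y=\int E(x^0-\tau y)\,F(dy),
\end{equation}
where
\[
E(x)=\sum_{l\ {\rm curved}}\int_\R\Theta(s)\int_{\{\theta:\ \omega\cdot x>s\}}
\frac{i\,Q_l(\omega)\Pi_l(\omega)\,e^{is/\mu_l}}{(\omega_2-w\omega_1)\mu_l}\,e^{-i\omega\cdot x/\mu_l}\,d\theta\,ds .
\]
The inner integral is taken over at most two intervals. The function $\mu_l^2e^{is/\mu_l}$ has $W^{1,\infty}$ norm $O(1+|s|)$. By \eqref{Q}, Lemma \ref{osc} therefore applies with either $n=n^1$ or $n=n^2$, and
\[
|E(x)|\lesssim\frac1{1+|x|}+\frac{\min(|n^1\cdot x|,|n^2\cdot x|)}{(1+|x|)^{3/2}} .
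\]
For $y\in\Omega$ this gives $|E(x^0-\tau y)|^2\lesssim(\tau|y|)^{-1}$. For $y\in\Gamma$ we have $\min(|n^1\cdot y|,|n^2\cdot y|)\lesssim|y|^2$, because the two arcs at the corner are $C^2$ and the other arcs stay away from it. So
\[
|E(x^0-\tau y)|^2\lesssim(1+\tau|y|)^{-2}+\tau^{-1}\qquad\text{on }\Gamma .
\]
Thus $E(x^0-\tau\,\cdot)$ has norm $O(\tau^{-1/2})$ in both $L^2(\Omega)$ and $L^2(\Gamma)$. The Cauchy--Schwarz inequality in \eqref{Y} finishes the proof.
\end{proof}

\begin{lemma}\label{trace}
For $j=1,2$ we have $\tau\|K_j(D)U\|_\Gamma\lesssim\mm$.
\end{lemma}

\begin{proof}
For $\tau\le\tau_0$ this follows from \eqref{rough}, so let $\tau\ge\tau_0$. By \eqref{contour} and the compactness of $\gamma$, it suffices to prove
\begin{equation}\label{goal}
\tau\|\psi_w\|_\Gamma\lesssim\mm\qquad\text{for }w\text{ in some neighborhood of }w_0 .
\end{equation}

We first restrict \eqref{ode} to the boundary. Cover $\Gamma$ by finitely many relatively open pieces $\Gamma'$, each with a vector $y$ such that $\Gamma'+\epsilon y$ approaches $\Gamma'$ nontangentially from the outside as $\epsilon\downarrow0$. We claim that
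\[
\|G(\cdot+\epsilon y)\|_{L^2(\Gamma')}\lesssim\dd
\]
uniformly for small $\epsilon$. For the contribution of $f$, this is the trace theorem in $H^1(\mathcal B)$. The contribution of $g$ is a Cauchy integral in the variable $x_1+wx_2$. For it we use the theorem of Coifman, McIntosh and Meyer \cite{CMM} in its usual maximal form: on the boundary of a bounded planar Lipschitz domain, the nontangential maximal function of a Cauchy integral has $L^2$ norm at most $C$ times that of the density. The constant depends only on the Lipschitz character and the aperture. This proves the claim.

Letting $\epsilon\downarrow0$ in \eqref{ode}, we find that $\psi$ is absolutely continuous on $\Gamma$ and
\[
\partial_\ell\psi=i\tau(\sigma\cdot T)\psi+\varrho,\qquad\|\varrho\|_\Gamma\lesssim\dd .
\]
With $\beta=\Im(\sigma\cdot T)$ it follows that
\[
\partial_\ell|\psi|^2=-2\tau\beta|\psi|^2+2\Re(\bar\psi\cdot\varrho).
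\]
Multiply by $\tau\beta$ and integrate by parts on each arc, where $\beta$ is $C^1$. This gives
\[
\|\tau\beta\psi\|_\Gamma^2\lesssim\dd\,\|\tau\beta\psi\|_\Gamma+\tau\|\psi\|_\Gamma^2+\tau\sum_{\rm corners}|\psi|^2 .
\]
By \eqref{rough} and Lemma \ref{corner},
\begin{equation}\label{weighted}
\tau\|\beta\psi_w\|_\Gamma\lesssim\mm\qquad\text{for }w\in\mathcal O .
\end{equation}

The weight $\beta$ may vanish, and we remove it by varying $w$. For a fixed unit vector $T$ we have $\beta=\Im b_T$, where
\[
b_T(w)=-\frac{T_1+wT_2}{\lambda_k(w)} .
\]
This holomorphic function is not constant, because the branch is curved. Choose a closed annulus inside $\mathcal O$, centered at $w_0$, on which $b_T'\neq0$. Then $\partial_{\bar w}\beta=\frac i2\overline{b_T'}$ does not vanish there. Let $\vartheta$ be smooth, radial about $w_0$, supported in this annulus and of integral one. Let $\Phi$ be holomorphic inside $\mathcal O$, and let $|w'-w_0|$ be less than half the inner radius. Cauchy's formula gives
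\[
\Phi(w')=\int\vartheta(w)\,\frac{w-w_0}{w-w'}\,\frac{\partial_{\bar w}(\beta\Phi)}{\partial_{\bar w}\beta}\,d^2w,
\]
where $d^2w$ is area measure. An integration by parts yields
\begin{equation}\label{unweight}
|\Phi(w')|^2\le C\int_{\mathcal O}\beta^2|\Phi|^2\,d^2w .
\end{equation}
The same annulus serves for all nearby unit vectors. By compactness, \eqref{unweight} holds for all $T$, with one constant and for all $w'$ in one neighborhood of $w_0$. Apply it to $\Phi(w)=\psi_w(x)$ with $T=T(x)$, and integrate over $x\in\Gamma$. Then \eqref{weighted} gives \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
A superscript $\epsilon$ denotes convolution with a standard even mollifier. Then $U^\epsilon$ and $F^\epsilon$ are smooth, are supported in $\mathcal B$ for small $\epsilon$, and satisfy $\mathcal PU^\epsilon=F^\epsilon$, where $\mathcal P=\tau+A(D)$. We omit the argument $D$ of the multipliers.

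We have $x_jF^\epsilon=\mathcal P(x_jU^\epsilon)+iA_jU^\epsilon$. The symmetric operators $\mathcal P$ and $V_j$ commute, and $[V_j,x_j]=-i(\partial_jV_j)(D)$. Hence
\[
2\Im(x_jF^\epsilon,V_jU^\epsilon)=(A_jU^\epsilon,V_jU^\epsilon)-((\partial_jV_j)U^\epsilon,F^\epsilon).
\]
By \eqref{comm}, $A_j=V_j+L_j\mathcal P-\mathcal PL_j$, so
\[
(A_jU^\epsilon,V_jU^\epsilon)=\|V_jU^\epsilon\|^2+(F^\epsilon,L_j^TV_jU^\epsilon)-(V_jL_jU^\epsilon,F^\epsilon).
\]
The symbols $\partial_jV_j$, $L_j^TV_j$ and $V_jL_j$ are homogeneous of degree $-1$. They are locally integrable, which justifies these identities on the Fourier side, and \eqref{dual} applies to them. Therefore
\begin{equation}\label{mult}
\sum_j\|V_jU^\epsilon\|^2=2\sum_j\Im(x_jF^\epsilon,V_jU^\epsilon)+O(\dd\,\mm).
\end{equation}
By \eqref{dec},
\[
V_jU^\epsilon=K_jF^\epsilon-\tau K_jU^\epsilon+\sum_{\eta\in\mathcal S}\eta_jM_\eta^2A(\eta)U^\epsilon .
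\]
We estimate the three resulting contributions to \eqref{mult}.

First, $K_j$ is symmetric, so $2i\Im(x_jF^\epsilon,K_jF^\epsilon)=([K_j,x_j]F^\epsilon,F^\epsilon)$. The commutator has a bounded kernel. This term is therefore $O(\|F^\epsilon\|_{L^1}^2)=O(\dd^2)$.

Second, $F^\epsilon\to F$ in $H^{-1}$ and $K_jU^\epsilon\to K_jU$ in $H^1(\mathcal B)$. By \eqref{pot} and Lemma \ref{trace},
\[
\lim_{\epsilon\to0}|(x_jF^\epsilon,\tau K_jU^\epsilon)|\lesssim\tau\|f\|\,\|K_jU\|_{L^2(\mathcal B)}+\tau\|g\|_\Gamma\|K_jU\|_\Gamma\lesssim\dd\,\mm .
\]

Third, fix $\eta\in\mathcal S$, and put $M=M_\eta$, $Z=MA(\eta)U$, $s=\eta\cdot x$ and $\partial_s=\eta\cdot\nabla$. By \eqref{dec} we have $MF=\tau MU-i\partial_sZ$. So the contribution of $\eta$ is twice
\begin{equation}\label{local}
\Im(sMF^\epsilon,Z^\epsilon)=\tfrac12\|Z^\epsilon\|^2+\tau\Im(sMU^\epsilon,Z^\epsilon)
\ \longrightarrow\ \tfrac12\|Z\|^2+\tau\Im(sMU,Z).
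\end{equation}
Again by \eqref{dec}, the matrix norms satisfy
\[
\big\|M|A(n)|^{1/2}\big\|^2=\big\|M|A(n)|M\big\|\le\|MA(n)\|\,\|M\|\lesssim|\eta\cdot n| .
\]
Thus $M|A(n)|^{1/2}g=|\eta\cdot n|h$ for a function $h$ with $\int_\Gamma|\eta\cdot n||h|^2d\ell\lesssim\dd^2$, and
\[
-i\partial_sZ=M(f-\tau U)+h\,|\eta\cdot n|\delta_\Gamma .
\]
Almost every line parallel to $\eta$ avoids the corners and meets $\Gamma$ transversally in finitely many points. By the area formula, $|\eta\cdot n|\delta_\Gamma$ is the integral over these lines of the counting measures of the intersections. So on almost every such line $Z$ is piecewise $H^1$, vanishes outside $\Omega$, and has interior limits of modulus $|h|$ at the intersections. Integrating by parts on each interval, and then integrating over the lines, we obtain
\[
\Big|\tfrac12\|Z\|^2-\Im\big(sM(f-\tau U),Z\big)\Big|\lesssim\int_\Gamma|\eta\cdot n||h|^2d\ell\lesssim\dd^2 .
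\]
The limit in \eqref{local} is therefore $\Im(sMf,Z)+O(\dd^2)=O(\dd\,\mm)$. Letting $\epsilon\to0$ in \eqref{mult} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (a). Lemma \ref{key}, \eqref{coerc} and Plancherel's theorem give $\|U\|^2\lesssim\dd(\|U\|+\dd)+\|q\|^2$ whenever \eqref{stat} holds. Hence
\begin{equation}\label{res}
\|U\|^2\lesssim\|f\|^2+\|g\|_\Gamma^2+\|q\|^2,\qquad\text{uniformly in }\tau\in\R .
\end{equation}
We return to the time variable by a cutoff, as in \cite{BZ}. Let $U$ be a solution satisfying \eqref{bc}. Fix a real $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=1$, and let $t_*>0$. Multiply \eqref{weak} by $\chi(t/t_*)$ and take the Fourier transform in $t$. For each $\tau$, the transform of $\chi(t/t_*)U$ satisfies an equation of the form \eqref{stat}. Integrating \eqref{res} in $\tau$ gives
\[
\int\chi(t/t_*)^2\|U\|^2dt\lesssim\int_0^{t_*}\big(t_*^{-2}\|U\|^2+\|q\|^2+\|z_+\|_\Gamma^2\big)dt .
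\]
By \eqref{energy}, \eqref{bc} and (ii), $\|U(t)\|$ is nonincreasing, and we obtain
\[
t_*\|U(t_*)\|^2\le\frac{C_1}{t_*}\|U(0)\|^2+\frac{C_1}{1-\kappa}\big(\|U(0)\|^2-\|U(t_*)\|^2\big),
\]
with $C_1$ independent of $t_*$ and $\kappa$. The choice $t_*=\sqrt{2C_1}$ gives
\[
\|U(t_*)\|^2\le\big(1-c(1-\kappa)\big)\|U(0)\|^2,\qquad c=\frac{t_*}{2(t_*+C_1)} .
\]
Repeating this on successive intervals of length $t_*$ proves (b).

Statement (b) implies (c) by Lemma \ref{exist} with $\mathcal R=0$.

Finally, assume (c) and suppose that (iii$^*$) fails. We use a localized high-frequency wave, in the manner of \cite{R}. There are $\xi\ne0$, $U^0=(u,0)^T\neq0$ and vectors $U^1,U^2$ with $A(\xi)U^0=0$ and $A_jU^0=A(\xi)U^j$. Take a nonzero $\varphi\in C_c^\infty(\Omega)$, and for integers $k\ge1$ put
\[
\Phi_k=e^{ik\xi\cdot x}\Big(\varphi U^0+\frac ik\sum_{j=1}^2\partial_j\varphi\,U^j\Big).
\]
Then $\|A(\nabla)\Phi_k\|+\|B^T\Phi_k\|\le C/k$, while $\|\Phi_k\|\to|U^0|\,\|\varphi\|>0$. For $U$ as in (c),
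\[
\Big|\frac d{dt}(U,\Phi_k)\Big|=\big|(U,A(\nabla)\Phi_k-B^T\Phi_k)\big|\le\frac Ck\|U(t)\| .
\]
Since $\liminf_{t\to\infty}\|U(t)\|=0$, it follows that $|(U_0,k\Phi_k)|\le C\int_0^\infty\|U\|\,dt$. So $(U_0,k\Phi_k)$ is bounded in $k$ for each $U_0$. By the uniform boundedness principle $k\|\Phi_k\|$ is bounded, which is a contradiction.
\end{proof}

\section{Applications to shallow water and heat-conducting gases}\label{s4}

We now test (iii$^*$) on two models and compare it with the earlier criteria. A stabilizing symmetrizer in the sense of \cite{Ya1} is a symmetric, uniformly positive definite $C^1$ matrix function $X(x)$ such that $XA_1$ and $XA_2$ are symmetric and
\begin{equation}\label{stabsym}
\sum_j\partial_j(XA_j)-XB-B^TX\le-c_*I\quad\text{in }\Omega
\end{equation}
for some $c_*>0$. The weight of \cite{YY} is of this kind. Since the $A_j$ are symmetric, $X$ must commute with both.

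First consider the Saint-Venant equations with drag and Coriolis force, linearized at a constant depth and a constant velocity $W\in\R^2$. In the symmetric variables of \cite{YY} they read
\[
h_t+W\cdot\nabla h+c\operatorname{div}v=0,\qquad
v_t+W\cdot\nabla v+c\nabla h=-kv-lv^\perp .
\]
Here $c>0$ is the wave speed, $k>0$ is the drag coefficient and $l$ is the Coriolis coefficient. Conditions (i) and (ii) hold with $u=h$ and $q=v$. Since $A(\xi)(h,0)^T=h\,(W\cdot\xi,c\xi)^T$, condition (iii$^*$) holds for every $W$, whereas (iii) needs $W\ne0$.

For $W=0$ there is no stabilizing symmetrizer either. Indeed, only scalar matrices commute with both $A_1$ and $A_2$, and then the first diagonal entry on the left of \eqref{stabsym} is zero. In this case $|z_\pm|=\sqrt{c/2}\,|h\pm v\cdot n|$. By Theorem \ref{main}, a lake at rest is stabilized by the control law
\[
v\cdot n=k_1(x)h\quad\text{on }\Gamma,
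\]
for any measurable gain with $0<\inf k_1\le\sup k_1<\infty$.

Next consider an inviscid gas whose heat flux obeys Cattaneo's law, linearized at a uniform flow with velocity $W$. For the scaled perturbations $\rho,v,\vartheta,q$ of density, velocity, temperature and heat flux, the equations are
\begin{equation}\label{gas}
\begin{aligned}
\rho_t+W\cdot\nabla\rho+c\operatorname{div}v&=0,\\
v_t+W\cdot\nabla v+c\nabla\rho+b\nabla\vartheta&=0,\\
\vartheta_t+W\cdot\nabla\vartheta+b\operatorname{div}v+d\operatorname{div}q&=0,\\
q_t+W\cdot\nabla q+d\nabla\vartheta&=-kq,
\end{aligned}
\end{equation}
with positive constants $b,c,d,k$. Conditions (i) and (ii) hold with $u=(\rho,v,\vartheta)$. The vector $(0,\xi^\perp,0,0)^T$ is an undamped eigenvector of $A(\xi)$, so the Shizuta--Kawashima condition always fails. Condition (iii) holds only when $|W|>\sqrt{b^2+c^2}$.

Suppose that $A(\xi)U=0$, with $U=(\rho,v,\vartheta,0)^T$ and $\xi\neq0$. The fourth, third and second equations give in turn $\vartheta=0$, $\xi\cdot v=0$ and $\rho=0$. Hence $U^TA_jU=W_j|v|^2$, and Remark \ref{r1} shows that (iii$^*$) holds when $W\neq0$. When $W=0$, the vector $U=(0,\xi^\perp,0,0)^T$ violates (iii$^*$), because each $A_jU$ is a multiple of $A(\xi)(0,\xi,0,0)^T$. Therefore \emph{system \eqref{gas} can be stabilized from the boundary if and only if $W\neq0$.}

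To write down a control law, let $0<c_1<c_2$ be the singular values of $\left(\begin{smallmatrix}c&0\\ b&d\end{smallmatrix}\right)$. Orthogonal changes of the pairs $(\rho,\vartheta)$ and $(v,q)$ split the principal part of \eqref{gas} into two convected acoustic systems. These have unknowns $(p_i,v_i)$ and sound speeds $c_i$, for $i=1,2$. For slow flows, $0<|W|<c_1$, the stabilizing law $z_-=0$ reads
\[
v_i\cdot n=p_i\ \text{ on }\Gamma,\qquad v_i\cdot T=0\ \text{ where }W\cdot n<0,\qquad i=1,2 .
\]

Such flows have no stabilizing symmetrizer. The two acoustic blocks are irreducible and inequivalent, so $X$ would be a scalar $\chi_i(x)$ on each block. Take $v=W$ and $q=0$, so that $v_i=\alpha_iW$ with real $\alpha_i$. The quadratic form on the left of \eqref{stabsym} then equals
\[
\sum_{i=1}^2(W\cdot\nabla\chi_i)\big(p_i^2+2c_i\alpha_ip_i+\alpha_i^2|W|^2\big).
\]
Since $|W|<c_i$, both brackets vanish for suitable real $p_1,p_2$. This contradicts \eqref{stabsym}.

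\section{Concluding remarks}

For linear constant-coefficient systems satisfying the structural stability condition, on bounded planar Lipschitz domains with piecewise $C^2$ boundary, exponential stabilizability from the boundary is decided by (iii$^*$). The condition depends only on $A_1$, $A_2$ and $\ker B$. The shape of the domain and the strength of the relaxation affect only the constants.

Our feedback laws dissipate on the whole boundary. If part of the boundary is a lossless wall, as in the channel treated in \cite{YY}, then \eqref{bc} is not guaranteed, and our theorem does not settle that problem. The proof that (iii$^*$) is necessary works in every dimension, with all the $A_j$ in place of $A_1,A_2$. The proof of sufficiency uses Rellich's theorem and Cauchy integrals, which are specific to the plane, and we leave the higher-dimensional case open.

\end{document}
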